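\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[title,titletoc]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\RW}{\mathrm{RW}}
\newcommand{\Dfin}{\mathcal{D}_{\mathrm{fin}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\step}[1]{\textbf{$\blacktriangleright$ Step #1.}}

\title{A Short Classification of the Projected and Reflected\\
Sliced Wasserstein Distances for Persistence Diagrams}
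\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A distance between persistence diagrams yields positive definite
exponential kernels when it is conditionally negative definite (CND).
Uribe Castañeda and Petrache studied the projected ($\SW_p$) and reflected
($\RW_p$) Sliced Wasserstein distances. They proved that both are CND metrics
for $p=1$, that neither is a metric for $p>1$, and, by interval arithmetic,
that neither is CND for $p=2$. We replace the proofs of all these negative
results by a single one-page argument, which uses three single-point diagrams,
evaluates no integral, and needs no computer. It shows that the CND property
fails for every $p>1$, which answers a question of those authors. We also
recover their metric equivalence theorems, with the same constants, using a
union bound in place of the analysis of critical angles.
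\end{abstract}

\tableofcontents

\section{Introduction}

A standard way to build a kernel on persistence diagrams is to take
$e^{-f/\tau}$ for a distance $f$. By Schoenberg's theorem
\cite{Schoenberg1938,Berg1984}, this is positive definite at every bandwidth
$\tau>0$ exactly when $f$ is conditionally negative definite (CND). Carrière,
Cuturi, and Oudot \cite{Carriere2017} showed that their Sliced Wasserstein
distance $\SW_1$ has this property, and that it is equivalent to the diagram
distance $d_1$ when the number of points is bounded. Janthial and Lacombe
\cite{JanthialLacombe2026} later slice diagrams in a different way, and obtain
a distance of order $p$ whose $p$-th power is CND for $1\le p\le2$.

Uribe Castañeda and Petrache \cite{UP2026} considered the direct extension
$\SW_p$ of $\SW_1$, together with a variant $\RW_p$ that reflects points across
the diagonal instead of projecting them. Their central result separates the
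order $p=1$ from the others: $\SW_1$ and $\RW_1$ are CND metrics, the triangle
inequality fails for $p>1$, and the CND property fails for $p=2$. The failure
of the triangle inequality is derived there from seven lemmas and propositions.
The failure of the CND property has a separate, computer-assisted proof, in
which twelve distances are integrated exactly and enclosed in intervals. Whether
the CND property holds for $p\in(1,2)$ or for $p>2$ is left open.

We obtain both failures from one observation. The distance between single-point
diagrams extends continuously to the diagonal. There, two points at distance
zero from each other can be at different distances from a third point, and this
is incompatible with the triangle inequality and with the CND property alike.

Near-diagonal diagrams, and the dependence of the limiting distance on their
position, are the idea of \cite{UP2026}, where the limits are called
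\emph{anchors} and are used against the triangle inequality. The obstruction
to the CND property is a degenerate case of the classical fact that the square
root of a CND function is a pseudometric \cite{Schoenberg1938}. What we add is
the link between the two, which makes the certificate unnecessary, and a common
treatment of $\SW_p$ and $\RW_p$ in which continuity replaces the estimates.

\subsection*{Contributions}

\begin{enumerate}
\item \underline{One proof of the negative results.}
Theorem~\ref{thm:main} shows that $\SW_p$ and $\RW_p$ are neither metrics nor
CND for any $p>1$. It contains Theorems~4.1 and~4.2 of \cite{UP2026}, with the
same diagrams, and extends the conclusion of their Theorem~4.3 to all $p>1$,
with three diagrams instead of four.

\item \underline{The complete classification.}
Together with the known case $p=1$, whose short proof we include, this shows
that for each of the two families the properties of being a metric and of being
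CND are both equivalent to $p=1$ (Theorem~\ref{thm:classification}).

\item \underline{Metric equivalence from a union bound.}
Theorem~\ref{thm:equiv} recovers Theorems~5.1 and~5.2 of \cite{UP2026}. The
four auxiliary lemmas behind the lower bound are replaced by a union bound and
the convexity of $\arcsin$.
\end{enumerate}

No result of \cite{UP2026} is assumed. We do not revisit the comparison between
the unsliced distances $d_p$ and $d_p^r$ in that paper, or its applications to
learning.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up a common notation for the two distances.
Section~\ref{sec:failure} proves the negative results,
Section~\ref{sec:equiv} proves the metric equivalence, and
Section~\ref{sec:one} completes the classification. Appendix~\ref{app:four},
which is not used elsewhere, checks by hand that the particular four diagrams
of \cite{UP2026} violate the CND property.

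\section{Preliminaries}
\label{sec:prelim}

This section contains only definitions. The distances $d_p^r$ and $\RW_p$, and
$\SW_p$ for $p>1$, are those of \cite{UP2026}; for the others we follow
\cite{Carriere2017}. Throughout, $p\in[1,\infty)$.

\subsection{Diagrams and matching distances}

Let $\Omega\coloneqq\{(b,d)\in\R^2:b<d\}$ and
$\Delta\coloneqq\{(t,t):t\in\R\}$. A \emph{diagram} is a finite multiset of
points of $\Omega$. We write $\Dfin$ for the set of diagrams and
$\mathcal{D}_{\le N}$ for those with at most $N$ points. Unions, sums, and
bijections always count multiplicities. The letter $\rho$ stands for either of
the maps
\[
\pi_\Delta(b,d)\coloneqq\Bigl(\frac{b+d}{2},\frac{b+d}{2}\Bigr)
\quad\text{(the \emph{projected case})},
\qquad
r_\Delta(b,d)\coloneqq(d,b)
\quad\text{(the \emph{reflected case})}.
\]
In both cases $\rho$ is linear, it fixes $\Delta$ pointwise, and $x-\rho x$ is
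orthogonal to $\Delta$ for every $x$. To a pair of diagrams $A,B$ we associate
$P\coloneqq A\cup\rho(B)$ and $Q\coloneqq B\cup\rho(A)$.

\begin{definition}[\textbf{The distances $d_p$ and $d_p^r$}]
The number $d_p(A,B)^p$ is the least cost of a partial matching between $A$ and
$B$, where a matched pair $(x,y)$ costs $\|x-y\|_\infty^p$ and an unmatched
point $x$ costs
$\|x-\pi_\Delta x\|_\infty^p=\min_{m\in\Delta}\|x-m\|_\infty^p$. We also set
\[
e(A,B)^p\coloneqq\min_{\sigma:P\to Q}\ \sum_{x\in P}\|x-\sigma(x)\|_\infty^p,
\]
where $\sigma$ ranges over bijections. In the reflected case, $e$ is denoted by
$d_p^r$.
\end{definition}

One may also define $d_p$ by bijections between the diagrams enlarged with
infinitely many copies of $\Delta$. The value is the same: such a bijection
restricts to a partial matching of no greater cost, and every partial matching
extends to such a bijection of equal cost.

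\subsection{Sliced distances and the CND property}

Let $\pi_\theta(b,d)\coloneqq b\cos\theta+d\sin\theta$. The symbols $\E$ and
$\Prob$ refer to an angle $\theta$ distributed uniformly on $[-\pi/2,\pi/2]$.

\begin{definition}[\textbf{The distances $\SW_p$ and $\RW_p$}]
\label{def:sliced}
For $A,B\in\Dfin$, let
\[
W_\theta(A,B)^p\coloneqq\min_{\sigma:P\to Q}\
\sum_{x\in P}\bigl|\pi_\theta(x-\sigma(x))\bigr|^p,
\qquad
S(A,B)\coloneqq\bigl(\E\,W_\theta(A,B)^p\bigr)^{1/p},
\]
where $\sigma$ ranges over bijections. The function $S$ is denoted by $\SW_p$ in
the projected case and by $\RW_p$ in the reflected case.
\end{definition}

Since every doubly stochastic matrix is an average of permutation matrices,
$W_\theta(A,B)$ is the usual $p$-Wasserstein distance between the counting
measures of $\pi_\theta(P)$ and $\pi_\theta(Q)$.

\begin{definition}[\textbf{CND function}]
A symmetric function $f:X\times X\to\R$ with $f(x,x)=0$ for all $x$ is
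\emph{CND on $X$} if $\sum_{i,j}a_ia_jf(x_i,x_j)\le0$ for all finite families
of points $x_i\in X$ and real weights $a_i$ of sum zero.
\end{definition}

\section{Loss of the metric and CND properties for
\texorpdfstring{$p>1$}{p>1}}
\label{sec:failure}

The following theorem gives all the negative results. The statements about
$\SW_p$ and $\RW_p$ themselves correspond to $\varphi(u)=u$, and allowing a
general $\varphi$ does not change the proof.

\begin{theorem}[\textbf{$\SW_p$ and $\RW_p$ are neither metrics nor CND for $p>1$}]
\label{thm:main}
Let $p>1$, and let $f=\varphi\circ S$, where $\varphi:[0,\infty)\to[0,\infty)$
is continuous and strictly increasing with $\varphi(0)=0$. Let $Z=\{z\}$ be any
single-point diagram, and choose $m,m'\in\Delta$ as follows.
\begin{itemize}
\item In the projected case, $m=\pi_\Delta z$ and $m'$ is any other point of
$\Delta$.
\item In the reflected case, $m'=\pi_\Delta z$ and $m=(T,T)$ with $T$ any
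sufficiently large number.
\end{itemize}
Set $X_w\coloneqq\{m+(0,w)\}$ and $Y_w\coloneqq\{m'+(0,w)\}$. For all
sufficiently small $w>0$,
\begin{enumerate}
\item $f(X_w,Z)>f(X_w,Y_w)+f(Y_w,Z)$, and
\item $f$ is not CND on $\{X_w,Y_w,Z\}$.
\end{enumerate}
\end{theorem}

\paragraph{Strategy of the proof.}
We work directly at $w=0$. Matching $z$ with $\rho z$ has a fixed cost $H$. A
point of the diagonal offers the alternative of covering the same displacement
in two steps, which is cheaper for $p>1$ whenever the two projected steps have
the same sign. The point $m'$ produces such a saving, while $m$ produces none
or almost none. The resulting violations are strict, so they persist for small
$w>0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\step{1} Extension to the diagonal.
For $A=\{x\}$ and $B=\{y\}$ there are two bijections $P\to Q$. Hence
$S(\{x\},\{y\})=F(x,y)$, where
\begin{equation}\label{eq:F}
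F(x,y)^p\coloneqq\E\min\Bigl\{
|\pi_\theta(x-y)|^p+|\pi_\theta(\rho y-\rho x)|^p,\ \
|\pi_\theta(x-\rho x)|^p+|\pi_\theta(\rho y-y)|^p\Bigr\}.
\end{equation}
The integrand is jointly continuous in $(x,y,\theta)$ and $\theta$ ranges over a
compact interval, so $F$ is continuous on all of $\R^2\times\R^2$. Since $\rho$
fixes $\Delta$, we have $F(m,m')=0$ and, for $y\in\Delta$,
\begin{equation}\label{eq:split}
F(z,y)^p=\E\min\bigl\{|\alpha|^p+|\beta|^p,\ |\alpha+\beta|^p\bigr\},
\qquad
\alpha\coloneqq\pi_\theta(z-y),\quad\beta\coloneqq\pi_\theta(y-\rho z).
\end{equation}
The sum $\alpha+\beta=\pi_\theta(z-\rho z)$ does not depend on $y$. Let
$H\coloneqq(\E|\alpha+\beta|^p)^{1/p}$.

\step{2} The inequality $F(z,m')<F(z,m)$.
Take $y=m'$ in \eqref{eq:split}. The vectors $z-m'$ and $m'-\rho z$ are nonzero.
They are equal in the reflected case, and linearly independent in the projected
case, where only the second is parallel to $\Delta$. Either way, some linear
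form is positive on both, so $\alpha\beta>0$ on an interval of angles. There
$|\alpha|^p+|\beta|^p<|\alpha+\beta|^p$, because $p>1$. Hence $F(z,m')<H$.

Now take $y=m$. In the projected case $\beta=0$, so $F(z,m)=H$. In the reflected
case $|\alpha|\to\infty$ as $T\to\infty$ for every $\theta\ne-\pi/4$, so
$F(z,m)\to H$ by dominated convergence. This proves the inequality in both
cases.

\step{3} The two violations.
Let $h\coloneqq\varphi(F(z,m))$ and $h'\coloneqq\varphi(F(z,m'))$, so that
$h>h'$. By continuity, as $w\to0^+$,
\[
f(X_w,Y_w)\to0,\qquad f(X_w,Z)\to h,\qquad f(Y_w,Z)\to h',
\]
which gives~(1). For~(2), fix $\varepsilon>0$ with $(1+\varepsilon)h'<h$, and
give $X_w,Y_w,Z$ the weights $1,\,-1-\varepsilon,\,\varepsilon$, whose sum is
zero. Half of the associated quadratic form is
\[
\varepsilon f(X_w,Z)-\varepsilon(1+\varepsilon)f(Y_w,Z)-(1+\varepsilon)f(X_w,Y_w)
\ \longrightarrow\ \varepsilon\bigl(h-(1+\varepsilon)h'\bigr)>0. \qedhere
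\]
\end{proof}

\begin{corollary}[\textbf{No power or bandwidth gives a positive definite kernel}]
\label{cor:kernel}
Let $p>1$ and $q,\tau>0$. Neither $\exp(-\SW_p^q/\tau)$ nor
$\exp(-\RW_p^q/\tau)$ is positive definite, even on single-point diagrams.
\end{corollary}

\begin{proof}
With $\varphi(u)=1-e^{-u^q/\tau}$, the kernel is $1-f$. On weights of sum zero
its quadratic form is the negative of that of $f$, so it takes a negative value
by Theorem~\ref{thm:main}(2).
\end{proof}

\begin{remark}[\textbf{The numerical threshold}]
The search in \cite[Subsection~7.2]{UP2026} detects violations of the CND
property only above a threshold $p^*\in(1,1.2]$. By Theorem~\ref{thm:main}, the
true threshold is $1$. There is no conflict, since that search keeps the
persistences in $[0.5,1000]$, whereas we choose $w$ after $p$.
\end{remark}

\section{Metric equivalence}
\label{sec:equiv}

We now allow every $p\ge1$ and compare $S$ with the matching distances. The
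statement below combines Theorems~5.1 and~5.2 of \cite{UP2026}, which extend
the case of $\SW_1$ treated in \cite{Carriere2017}. Let
$c_p\coloneqq(\E|\cos\theta|^p)^{1/p}$, and set
\[
\Lambda_N\coloneqq1+2N(2N-1),\qquad
\kappa_p\coloneqq2^{1/p}\sqrt2\,c_p,\qquad
\kappa_p^r\coloneqq\sqrt2\,c_p .
\]

\begin{theorem}[\textbf{Equivalence with $d_p$ and $d_p^r$}]
\label{thm:equiv}
Let $p\ge1$, $N\ge1$, and $A,B\in\mathcal{D}_{\le N}$. All distances below are
evaluated at $(A,B)$.
\begin{enumerate}
\item For every $\theta$, we have $W_\theta\le2^{1/p}\sqrt2\,d_p$ in the
projected case and $W_\theta\le\sqrt2\,d_p^r$ in the reflected case.
\item We have
\[
\frac{c_p}{\Lambda_N}\,d_p\le\SW_p\le\kappa_p\,d_p,
\qquad
\frac{c_p}{\Lambda_N}\,d_p^r\le\RW_p\le\kappa_p^r\,d_p^r,
\]
and the constants $\kappa_p$ and $\kappa_p^r$ are sharp.
\end{enumerate}
\end{theorem}

Since $c_p^p=\frac2\pi\int_0^{\pi/2}\sin^pt\,\dd t$, these are exactly the
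constants of \cite{UP2026}. This quantity decreases strictly with $p$, and
equals $2/\pi$ at $p=1$ and $1/2$ at $p=2$. Thus
$\kappa_1=2\kappa_1^r=4\sqrt2/\pi$, $\kappa_2^r=1$, and $\kappa_p^r<\sqrt2$,
while $\kappa_p\le\sqrt2$ exactly when $p\ge2$.

\paragraph{Strategy of the proof.}
For the lower bound, the proofs in \cite{Carriere2017,UP2026} follow the optimal
bijection as $\theta$ varies. We instead bound how much $\pi_\theta$ can shorten
\emph{any} segment from $P$ to $Q$, so that it does not matter which bijection
is optimal. Controlling all pairwise differences at once is a known device: see
Doss, Wu, Yang, and Zhou \cite[Lemma~3.1]{Doss2023} for the max-sliced distance,
and Dym et al.\ \cite{Dym2025} for related quadratic distortion bounds. The
point here is that it yields precisely the constant $c_p/\Lambda_N$. Steps~2
and~3 are the short arguments of \cite{Carriere2017,UP2026}, written for both
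cases together.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\step{1} The bound $S\ge c_p\,e/\Lambda_N$.
Write $\Lambda=\Lambda_N$ and $n=|P|=|Q|\le2N$. Among the $n^2$ differences
$x-y$ with $x\in P$ and $y\in Q$, the $n$ differences between a point and its
own image under $\rho$ are all orthogonal to $\Delta$. Since
$n^2-n+1\le\Lambda$, there are Euclidean unit vectors $v_1,\dots,v_\Lambda$ such
that every difference is a multiple of one of them. With
$\eta(\theta)\coloneqq\min_j|\pi_\theta v_j|$, we get
$|\pi_\theta(x-y)|\ge\eta(\theta)\|x-y\|_\infty$ for all $x\in P$ and $y\in Q$,
and so
\[
W_\theta\ge\eta(\theta)\,e .
\]
Each $|\pi_\theta v_j|$ has the same distribution as $|\cos\theta|$. For
$s\in[0,1]$, the union bound and the convexity of $\arcsin$ on $[0,1]$ give
\[
\Prob(\Lambda\eta\le s)
\le\Lambda\cdot\frac2\pi\arcsin\frac{s}{\Lambda}
\le\frac2\pi\arcsin s
=\Prob(|\cos\theta|\le s).
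\]
Hence $\E(\Lambda\eta)^p\ge\E|\cos\theta|^p=c_p^p$, and therefore
$S\ge c_p\,e/\Lambda$.

\step{2} Upper bounds and passage to $d_p$.
For $v\in\R^2$ we have $|\pi_\theta v|\le\|v\|_2\le\sqrt2\|v\|_\infty$ and
$\E|\pi_\theta v|^p=c_p^p\|v\|_2^p$. Using in every direction a bijection that
is optimal for $e$, we obtain
\[
W_\theta\le\sqrt2\,e,\qquad S\le\sqrt2\,c_p\,e .
\]
In the reflected case $e=d_p^r$, and all the inequalities are proved. In the
projected case it remains to see that $d_p\le e\le2^{1/p}d_p$. A bijection
$P\to Q$ matches some points of $A$ with points of $B$ and pairs all their other
points with points of $\Delta$, whence $d_p\le e$. Conversely, given a partial
matching, pair each unmatched point with its own projection, and accompany each
matched pair $(x,y)$ by $(\pi_\Delta y,\pi_\Delta x)$. This is a bijection
$P\to Q$ of at most twice the cost, because
$\|\pi_\Delta v\|_\infty\le\|v\|_\infty$.

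\step{3} Sharpness.
For $A=\{(0,L)\}$ and $B=\{(1,L+1)\}$ with $L\ge2$, we have $d_p=1$ and
$d_p^r=2^{1/p}$. The first entry of the minimum in \eqref{eq:F} is
$2|\pi_\theta(1,1)|^p$, and the second tends to infinity with $L$ for
$\theta\ne\pi/4$. By dominated convergence,
$S\to2^{1/p}\sqrt2\,c_p=\kappa_p\,d_p=\kappa_p^r\,d_p^r$.
\end{proof}

\section{The order \texorpdfstring{$p=1$}{p=1} and the classification}
\label{sec:one}

It remains to add the positive result for $p=1$, which is due to
\cite{Carriere2017} for $\SW_1$ and to \cite{UP2026} for $\RW_1$. We follow the
$L^1$ representation of the latter paper, and read off both the metric and the
CND property from it.

\begin{theorem}[\textbf{Classification}]
\label{thm:classification}
Let $p\in[1,\infty)$ and let $S$ be $\SW_p$ or $\RW_p$. The following are
equivalent.
\begin{enumerate}
\item $p=1$.
\item $S$ is a metric on $\Dfin$.
\item $S$ is CND on $\Dfin$.
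\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, each of (2) and (3) implies (1). Let $p=1$. The
$1$-Wasserstein distance between two measures of equal finite mass on $\R$ is
the $L^1$ distance between their distribution functions
\cite[Proposition~2.17]{Santambrogio2015}. Therefore
\[
S(A,B)=\E\int_\R|g_A(\theta,t)-g_B(\theta,t)|\,\dd t,
\qquad
g_A(\theta,t)\coloneqq\sum_{x\in A}
\bigl(\mathbf{1}_{\pi_\theta x\le t}-\mathbf{1}_{\pi_\theta\rho x\le t}\bigr).
\]
This gives symmetry and the triangle inequality. If $S(A,B)=0$, then $e(A,B)=0$
by Step~1 of the proof of Theorem~\ref{thm:equiv}. Thus $P=Q$, and intersecting
with $\Omega$ gives $A=B$. This proves~(2). Finally, for real numbers $r_i$ and
weights $a_i$ of sum zero,
\[
\sum_{i,j}a_ia_j|r_i-r_j|
=\int_\R\sum_{i,j}a_ia_j(\mathbf{1}_{s<r_i}-\mathbf{1}_{s<r_j})^2\,\dd s
=-2\int_\R\Bigl(\sum_ia_i\mathbf{1}_{s<r_i}\Bigr)^2\dd s\le0 .
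\]
Taking $r_i=g_{A_i}(\theta,t)$ and integrating in $(\theta,t)$ proves~(3).
\end{proof}

\section{Concluding remarks}

For $p>1$, the triangle inequality and the CND property fail for the same
reason: a point of vanishing persistence still lowers the transport cost, by
splitting one displacement into two. This settles the first of the three
questions that close \cite{UP2026}, and Corollary~\ref{cor:kernel} shows that
taking a power of the distance does not repair the kernel. Their second
question, whether the order $1/N^2$ of the lower constant can be improved, is
not answered here. In our proof that order comes from a single step, the union
bound over the directions from $P$ to $Q$.

\begin{appendices}

\section{The four diagrams of Uribe Castañeda and Petrache}
\label{app:four}

The certificate in \cite[Theorem~4.3]{UP2026} uses $p=2$, the points
\[
z_1=(700,701),\quad z_2=(500,501),\quad z_3=(0,1000),\quad z_4=(200,1200),
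\]
and the weights $a=(-7,7,1,-1)$ for $\SW_2$ and $a=(-7,7,-1,1)$ for $\RW_2$.
With $M_{ij}\coloneqq F(z_i,z_j)$, it encloses $a^\top Ma$ in a very short
interval in order to conclude that $a^\top Ma>0$. We do not reproduce the
decimal enclosures, but the sign can be checked by hand from \eqref{eq:split}.

\paragraph{The gap on the diagonal.}
Let $z\in\{z_3,z_4\}$ and $y=\pi_\Delta z\pm(200,200)$. After a rotation or
reflection of the angle, which preserves averages of $\pi$-periodic functions,
the projections of $z-\pi_\Delta z$ and $y-\pi_\Delta z$ are
$U=500\sqrt2\cos\theta$ and $V=200\sqrt2\sin\theta$. For $p=2$, formula
\eqref{eq:split} reads $F^2=H^2-2\,\E\max\{\alpha\beta,0\}$. Let
$\psi\coloneqq\arctan\frac52$. From $\arctan s\ge s-s^3/3$ with $s=\frac25$ we
get $\psi<1.2$.

In the projected case, $F(z,\pi_\Delta z)=H=500$, whereas
\[
F(z,y)^2=500^2-\frac2\pi\int_0^\psi(U-V)V\,\dd\theta
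=500^2-\frac{200000-80000\,\psi}{\pi}<466^2 .
\]
In the reflected case, $H=1000$ and $F(z,\pi_\Delta z)=500\sqrt2<708$, whereas
\[
F(z,y)^2=1000^2-\frac2\pi\int_{-\psi}^\psi(U^2-V^2)\,\dd\theta
=1000^2-\frac{400000+840000\,\psi}{\pi}>742^2 .
\]
In both cases the two values differ by more than $34$.

\paragraph{The remaining terms.}
We have $\E|\pi_\theta v|^2=\|v\|_2^2/2$ and $\|\rho v\|_2\le\|v\|_2$. The first
entry of the minimum in \eqref{eq:F} thus gives $M_{34}\le200\sqrt2<283$, and
the second gives $49M_{12}\le49\sqrt2<70$. Translating a single-point diagram by
$v$ changes $W_\theta$ by at most $|\pi_\theta v|+|\pi_\theta\rho v|$, and hence
changes $F$ by at most $\sqrt2\|v\|_2$. Now $z_1=\pi_\Delta z_4+(0,1)$ and
$z_2=\pi_\Delta z_3+(0,1)$, so each of $M_{13},M_{14},M_{23},M_{24}$ is within
$3/2$ of the corresponding value on the diagonal. With the upper signs for
$\SW_2$ and the lower signs for $\RW_2$, we conclude that
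\[
\tfrac12\,a^\top Ma
=\pm7(M_{14}-M_{13})\pm7(M_{23}-M_{24})-49M_{12}-M_{34}
>14\cdot31-70-283=81>0 .
\]

\end{appendices}

\end{document}
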